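# A short proof of the first order asymptotics of principal components with weak factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Onatski found the probability limits of the principal components estimators of weak factors and their loadings. In his model the two dimensions of the data grow proportionally. The idiosyncratic terms have a Kronecker covariance structure aligned with the factors and loadings, and are driven by i.i.d. shocks with a finite fourth moment. We give a short, self-contained proof of his theorem under his assumptions. It covers any fixed number of factors of distinct strengths, whether above, at or below the threshold. The proof uses no limit theorem of random matrix theory and no complex analysis. The norm of the idiosyncratic matrix is bounded by an induction over its columns, and the limits then follow from Schur complements on the real line.

## 1 Introduction

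Principal components (PC) are the standard estimator of large factor models, but they become unreliable when the factors explain little more than the leading idiosyncratic directions do. Onatski (2009) quantified this failure for the model

$$X=LF'+A\varepsilon B, \tag{1}$$

in which $X$ is $n\times T$, $\varepsilon$ has i.i.d. entries, and $L'L$ stays bounded as $n$ and $T$ grow proportionally. His main result, Theorem 1, exhibits a threshold for the strength of a factor. At or below the threshold, the PC estimate is asymptotically orthogonal to the true factors. Above it, the estimate makes a nonzero limiting angle with the true factor. The threshold and the angles are determined by two equations that involve the limiting spectra of $AA'$ and $B'B$.

This paper gives a short proof of that theorem, under the assumptions recalled in Section 2. We do not treat Onatski's second order results for Gaussian white noise.

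The difficulty lies in locating the largest singular value of $A\varepsilon B$ and computing the resolvent beyond it. The established route has three stages. One finds the limiting spectral distribution through its complex Stieltjes transform, proves that no eigenvalue strays from its support, and then analyzes the upper boundary of that support. We need none of these stages, because we bound the norm first.

To do so, we start from an explicit positive definite diagonal matrix and subtract the rank-one contributions of the columns of $\varepsilon$ one at a time. At each step we add enough of the identity to keep the trace of the inverse from rising. The first of Onatski's two equations gives the initial trace, and the second gives the total amount added. The sharp bound follows.

Once the norm is bounded, the resolvent is bounded at real arguments, and one application of Schur's formula gives the limits of the two traces that we need. The rest is a calculation with $2\times2$ matrices. In particular, a single norm inequality handles all factors at or below the threshold, with no information on eigenvalue spacings or on the spectral density. Beyond elementary probability and linear algebra, we quote only Burkholder's inequality and a textbook fact about limits of convex functions.

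We now turn to earlier work. The original proof is in a separate appendix, which we have not seen. According to Onatski (2009), it draws on Zhang (2006), Paul and Silverstein (2009) and Onatski (2005), which supply the three stages above. The second of these alone is a twenty-page extension of Bai and Silverstein (1998).

The later treatments known to us also assume or import the behavior of the noise. Benaych-Georges and Nadakuditi (2012) give a general argument for randomly oriented signals. They take the convergence of the noise spectrum and of its upper edge as hypotheses, and treat singular vectors below the threshold only for a single factor. Su and Wu (2022) obtain rates of convergence for Kronecker noise and randomly oriented signals, building on local laws. Shmalo (2026) allows a growing number of factors under hypotheses on the spectrum and resolvent of the noise.

Our norm bound uses the barrier method of Batson, Spielman and Srivastava (2012), which Srivastava and Vershynin (2013) adapted to random matrices. Chafaï and Tikhomirov (2018) made it asymptotically sharp for isotropic data by introducing regularity shifts, and asked whether it applies to non-white covariances. The closest version is that of Webb and Lynch-Davies (2026), for isotropic sub-Gaussian data. Our one-step estimate is essentially their inequality (3.4), and they too regularize a Frobenius norm and bound the cost by telescoping. We add the starting matrix and the weights that make the method sharp for model (1). We also run it under four moments, using a variant of Proposition 1.4 of Chafaï and Tikhomirov.

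The other devices have precedents too. Partitioning off the signal coordinates is the approach of Paul (2007), and the symmetric linearization is used by Benaych-Georges and Nadakuditi. Outliers are counted by inertia in Huang (2018) and Shmalo (2026). Our parametrization of the two equations is the multiplicativity of Voiculescu's $S$-transform in elementary form; compare Burda, Jurkiewicz and Wacław (2005). Couillet and Hachem (2014) and Leeb (2019) analyze equivalent equations in other ways.

Section 2 gives the assumptions and the theorem, and Section 3 has closing remarks. The complete proof is in the Technical Appendix.

## 2 First order asymptotics

In (1), $L$ is $n\times k$ and $F$ is $T\times k$, with $k$ fixed. All limits are taken as $n\to\infty$.

**Assumption 1:** *i) $n/T\to c\in(0,\infty)$;*

*ii) $F'F/T\overset{p}{\to}I_k$;*

*iii) $L'L\overset{p}{\to}D=\operatorname{diag}(d_1,\dots,d_k)$, where $d_1>\dots>d_k>0$.*

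Put $\mathcal L=L(L'L)^{-1/2}$ and $\mathcal F=F(F'F)^{-1/2}$. Extend their columns to orthonormal bases $\mathcal L_1,\dots,\mathcal L_n$ and $\mathcal F_1,\dots,\mathcal F_T$.

**Assumption 2:** *i) The $\varepsilon_{it}$ are i.i.d. draws from a fixed distribution with mean zero, variance $\sigma^2>0$ and finite fourth moment;*

*ii) $A=[a_1\mathcal L_1,\dots,a_n\mathcal L_n]$ and $B'=[b_1\mathcal F_1,\dots,b_T\mathcal F_T]$, where the constants $a_i,b_t$ may depend on $n$, and $a_j=b_j=1$ for $j\le k$.*

Onatski also normalizes $\sum a_i^2$ and $\sum b_t^2$, bounds the weights in terms of the factor strengths, and takes $\varepsilon$ independent of $(F,L)$. The proof does not need these conditions.

**Assumption 3:** *i) The empirical distributions of the $a_i^2$ and of the $b_t^2$ converge weakly to distributions $\mu_A$ and $\mu_B$, whose supports have finite upper ends $a^*$ and $b^*$;*

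*ii) $\max_i a_i^2\to a^*$ and $\max_t b_t^2\to b^*$;*

*iii) $\liminf_{\delta\downarrow0}\delta^{-1}\mu_A([a^*-\delta,a^*])>0$, and likewise for $\mu_B$.*

Note that $a^*,b^*\ge1$. The limits are expressed through the system

$$\frac wv=c\int\frac{au}{u-a}\,d\mu_A(a),\qquad \frac wu=\int\frac{bv}{v-b}\,d\mu_B(b) \tag{2}$$

in the unknowns $u>a^*$ and $v>b^*$, and through the ratios

$$r_u=\frac{\int\left(\frac a{u-a}\right)^2d\mu_A}{\int\frac a{u-a}\,d\mu_A},\qquad r_v=\frac{\int\left(\frac b{v-b}\right)^2d\mu_B}{\int\frac b{v-b}\,d\mu_B}.$$

Lemma 1 shows that there is a smallest $w=\bar w$ for which (2) is solvable, and that its solution $(\bar u,\bar v)$ is unique. For $w>\bar w$ there are two solutions, $(u_-(w),v_-(w))$ and a coordinatewise larger one, $(u_+(w),v_+(w))$. The lemma also shows that

$$\psi(w)=w\left(1-\frac1{u_+(w)}\right)\left(1-\frac1{v_+(w)}\right)$$

increases strictly and continuously from $\bar\psi=\bar w(1-\bar u^{-1})(1-\bar v^{-1})$ to infinity.

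The PC estimator $\hat F$ is $\sqrt T$ times the matrix of the $k$ leading orthonormal eigenvectors of $X'X$, with signs chosen so that $(F'\hat F)_{ii}\ge0$. Let $\hat L=X\hat F/T$, and define

$$Q=(F'F)^{-1}F'\hat F,\qquad P=\mathcal L'\hat L(\hat L'\hat L)^{-1/2}.$$

**Theorem 1 (Onatski):** *Suppose that Assumptions 1–3 hold, and let $q$ be the number of indices with $d_i/\sigma^2>\bar\psi$. For $i\le q$, let $w_i$ solve $\psi(w_i)=d_i/\sigma^2$, put $u_i=u_+(w_i)$ and $v_i=v_+(w_i)$, and let $r_{ui},r_{vi}$ be the corresponding ratios. Then $Q$, $P$ and $\hat L'\hat L$ converge in probability to diagonal matrices. The limits of $Q_{ii}$ and $P_{ii}$ lie in $[0,1)$, and:*

*i) $Q_{ii}\overset p\to0$ for $i>q$, while for $i\le q$*

$$Q_{ii}^2\overset p\to\left[1+\frac{1+r_{vi}}{v_i(1-r_{ui}r_{vi})}\left(r_{ui}+\frac{v_i-1}{u_i-1}\right)\right]^{-1};$$

*ii) $P_{ii}\overset p\to0$ for $i>q$, while for $i\le q$*

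$$P_{ii}^2\overset p\to\left[1+\frac{1+r_{ui}}{u_i(1-r_{ui}r_{vi})}\left(r_{vi}+\frac{u_i-1}{v_i-1}\right)\right]^{-1};$$

*iii) $(\hat L'\hat L)_{ii}\overset p\to\sigma^2\bar w$ for $i>q$, while $(\hat L'\hat L)_{ii}\overset p\to\sigma^2w_i$ for $i\le q$.*

The proof also identifies $\sigma^2\bar w$ as the probability limit of the largest eigenvalue of $A\varepsilon BB'\varepsilon'A'/T$.

As an example, let $\sigma$ and all the weights equal one. Then $\bar w=(1+\sqrt c)^2$ and $\bar\psi=\sqrt c$. For $d_i>\sqrt c$ we have $u_i=1+d_i$ and $v_i=1+d_i/c$, which gives the familiar limits

$$Q_{ii}^2\overset p\to\frac{d_i^2-c}{d_i(d_i+1)},\qquad P_{ii}^2\overset p\to\frac{d_i^2-c}{d_i(d_i+c)},\qquad w_i=\frac{(d_i+1)(d_i+c)}{d_i}.$$

## 3 Conclusion

Under Assumptions 1–3, the first order behavior of the PC estimator can be derived without determining the limiting spectrum of the noise. The proof also isolates the role of Assumption 3 iii). It serves only to make two integrals diverge at $a^*$ and $b^*$, which forces the two solutions of (2) to merge at $\bar w$. Their derivatives are infinite there, and this is why the estimates of factors at or below the threshold are orthogonal to the true factors.

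## Technical Appendix

Dividing $X$ by $\sigma$, we may assume that $\sigma=1$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_4$ for the $L^4$ norm. Matrix inequalities refer to the positive semidefinite order. The abbreviation "whp" means "with probability tending to one". We use two standard facts.

**(B)** There is an absolute constant $\kappa$ such that $\|\sum m_i\|_4^2\le\kappa\sum\|m_i\|_4^2$ for martingale differences $m_i$. This is the square function inequality (Burkholder, 1973) followed by Minkowski's inequality.

**(C)** Suppose that differentiable convex functions converge pointwise on an open interval to a differentiable function. Then they and their derivatives converge uniformly on compact subintervals (Rockafellar, 1970, Theorems 10.8 and 25.7). By a subsequence argument, the same holds for convergence in probability.

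### A.1 The system of equations

**Lemma 1:** *There is $\bar w>0$ such that (2) has no solution for $w<\bar w$, one solution $(\bar u,\bar v)$ for $w=\bar w$, and two for $w>\bar w$. As $w$ rises from $\bar w$, both move continuously away from $(\bar u,\bar v)$, with $u_-,v_-$ strictly decreasing and $u_+,v_+$ strictly increasing. The larger solution is smooth for $w>\bar w$, and along it*

$$U:=\frac{d\log u}{d\log w}=\frac{1+r_v}{1-r_ur_v},\qquad V:=\frac{d\log v}{d\log w}=\frac{1+r_u}{1-r_ur_v}. \tag{3}$$

*Both $U$ and $V$ are positive and tend to infinity as $w\downarrow\bar w$.*

**Proof:** With $\tau=w/(uv)$, system (2) reads

$$\tau=c\int\frac a{u-a}\,d\mu_A=\int\frac b{v-b}\,d\mu_B,\qquad w=\tau uv.$$

The first integral diverges as $u\downarrow a^*$. Otherwise $(a^*-a)^{-1}$ would be integrable, so that

$$\delta^{-1}\mu_A([a^*-\delta,a^*])\le\int_{[a^*-\delta,a^*]}\frac{d\mu_A}{a^*-a}\to0,$$

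contrary to Assumption 3 iii). The same applies to the second integral. Hence the solutions are parametrized by $\tau\in(0,\infty)$, with $u$ and $v$ smooth and strictly decreasing in $\tau$. Differentiation gives

$$\frac{d\log\tau}{d\log u}=-(1+r_u),\qquad\frac{d\log\tau}{d\log v}=-(1+r_v),\qquad\frac{d\log w}{d\log\tau}=\frac{r_ur_v-1}{(1+r_u)(1+r_v)}. \tag{4}$$

The series $\tau=c\sum_{j\ge1}u^{-j}\int a^jd\mu_A$ has positive coefficients, so $\log\tau$ is strictly convex in $\log u$. Thus $r_u$ is strictly increasing in $\tau$, and likewise $r_v$.

Since $w\ge\tau$ and $w\ge cv\int a\,d\mu_A$, we have $w\to\infty$ at both ends of the range of $\tau$. So $r_ur_v=1$ at exactly one point $\bar\tau$, and $w$ decreases strictly before $\bar\tau$ and increases strictly after it. Let $(\bar u,\bar v,\bar w)$ be the values at $\bar\tau$. The larger solution is the branch $\tau<\bar\tau$, and the remaining claims follow from (4). ∎

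### A.2 Quadratic forms

**Lemma 2:** *Let $h$ be a vector of independent copies of $\varepsilon_{11}$, and let $M$ be a nonrandom symmetric matrix with $\|M\|_F\le1$. Then $\Phi=h'Mh-\operatorname{tr}M$ has mean zero. Uniformly in $M$ and in the dimension, its variance is bounded and $\Pr(|\Phi|>s)=o(s^{-2})$ as $s\to\infty$.*

**Proof:** Given $\eta>0$, write $h_i^2-1=f(h_i)+g(h_i)$, where both terms have mean zero, $f$ is bounded and $Eg(h_i)^2\le\eta$. Then $\Phi=\Phi_1+\Phi_2$ with

$$\Phi_1=\sum_i\Big(M_{ii}f(h_i)+2h_i\sum_{j<i}M_{ij}h_j\Big),\qquad\Phi_2=\sum_iM_{ii}g(h_i).$$

Applying (B) to the outer and then to the inner sum gives $E\Phi_1^4\le K_\eta$, where $K_\eta$ depends only on $\eta$ and the law of $\varepsilon_{11}$. Also $E\Phi_2^2\le\eta$. So the variance is bounded, and

$$s^2\Pr(|\Phi|>s)\le16K_\eta s^{-2}+4\eta.$$

Let $s\to\infty$ and then $\eta\to0$. ∎

Consider $O(T)$ such vectors $h_j$ and random symmetric matrices $M_j$ of any norm, with $M_j$ independent of $h_j$ for each $j$. Conditioning and a union bound show that

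$$|h_j'M_jh_j-\operatorname{tr}M_j|\le o_p(\sqrt T)\,\|M_j\|_F\quad\text{uniformly in }j. \tag{5}$$

### A.3 The norm of the idiosyncratic matrix

Let $A_0=\operatorname{diag}(a_i)$, $B_0=\operatorname{diag}(b_t)$ and $W=A_0\varepsilon B_0/\sqrt T$.

**Lemma 3:** *$\|W\|^2\le\bar w+o_p(1)$.*

**Proof:** Discard the rows with $a_i=0$, which do not affect the norm, and let $\varepsilon_t$ be the $t$-th column of $\varepsilon$. We construct positive definite matrices $S_t$, with inverses $R_t$, starting from

$$S_0=\bar w\,(A_0^{-2}-\bar u^{-1}I).$$

Since $\bar u>a^*$, for large $n$ this matrix is positive definite and $\|R_0\|$ is bounded. The first equation in (2) gives

$$\frac1T\operatorname{tr}R_0=\frac1{\bar wT}\sum_i\frac{a_i^2\bar u}{\bar u-a_i^2}\to\frac1{\bar v}.$$

Fix $v_0\in(b^*,\bar v)$ and a constant $K$ such that $\operatorname{tr}R_0^2\le KT$ for large $n$. For $t=1,\dots,T$, put

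$$\gamma_t=\frac{b_t^2v_0}{v_0-b_t^2},\qquad\chi_t=\frac{\varepsilon_t'R_{t-1}^2\varepsilon_t}{\operatorname{tr}R_{t-1}^2},\qquad\delta_t=\frac{\gamma_t\chi_t}T,$$

$$\tilde S_t=S_{t-1}-\frac{b_t^2}T\varepsilon_t\varepsilon_t'+\delta_tI,\qquad S_t=\tilde S_t+\rho_tI.$$

Here $\rho_t$ is the smallest nonnegative number for which $S_t$ is positive definite and $\operatorname{tr}S_t^{-2}\le KT$.

The matrix $R_{t-1}$ depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$. It satisfies $\|R_{t-1}\|\le\|R_{t-1}\|_F\le\sqrt{KT}$ and $\|R_{t-1}^2\|_F\le\operatorname{tr}R_{t-1}^2$. By (5), uniformly in $t$, we have $\varepsilon_t'R_{t-1}\varepsilon_t-\operatorname{tr}R_{t-1}=o_p(T)$ and $\chi_t=o_p(\sqrt T)$. Because $1/v_0>1/\bar v$, it follows that whp

$$\varepsilon_t'R_{t-1}\varepsilon_t+\chi_t\|R_{t-1}\|\le\frac T{v_0}+\operatorname{tr}R_{t-1}-\operatorname{tr}R_0\quad\text{for all }t. \tag{6}$$

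On this event we prove by induction that

$$\operatorname{tr}R_t\le\operatorname{tr}R_{t-1}-KT\rho_t. \tag{7}$$

Suppose that (7) holds at all earlier steps, so that the right side of (6) is at most $T/v_0$. We first show that $\tilde S_t$ is positive definite and $\operatorname{tr}\tilde S_t^{-1}\le\operatorname{tr}R_{t-1}$. This is trivial if $b_t=0$. Otherwise, write $R=R_{t-1}$ and $J=(S_{t-1}+\delta_tI)^{-1}$. These matrices commute, and $R/(1+\delta_t\|R\|)\le J\le R$. By (6) and the identity $1/b_t^2-1/v_0=1/\gamma_t$,

$$\frac T{b_t^2}-\varepsilon_t'J\varepsilon_t\ \ge\ \frac T{\gamma_t}+\chi_t\|R\|\ =\ \frac T{\gamma_t}\big(1+\delta_t\|R\|\big)>0.$$

Hence $\tilde S_t$ is positive definite, and the Sherman–Morrison formula gives

$$\operatorname{tr}\tilde S_t^{-1}-\operatorname{tr}R=\frac{\varepsilon_t'J^2\varepsilon_t}{T/b_t^2-\varepsilon_t'J\varepsilon_t}-\delta_t\operatorname{tr}(RJ)\le\frac{\gamma_t\,\varepsilon_t'R^2\varepsilon_t/T-\delta_t\operatorname{tr}R^2}{1+\delta_t\|R\|}=0.$$

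For $0\le\rho<\rho_t$, the derivative of $\operatorname{tr}(\tilde S_t+\rho I)^{-1}$ in $\rho$ is $-\operatorname{tr}(\tilde S_t+\rho I)^{-2}<-KT$. This proves (7).

Summing (7) shows that whp $\sum\rho_t\le\operatorname{tr}R_0/(KT)\le1/K$. By Lemma 2, the variables $\chi_t-1$ are martingale differences with bounded variances. Therefore

$$\sum_t\delta_t=\frac1T\sum_t\gamma_t+o_p(1)=\int\frac{bv_0}{v_0-b}\,d\mu_B+o_p(1).$$

Finally, $A_0S_TA_0\ge0$ says that $WW'\le\bar wI+\theta A_0^2$, where

$$\theta=\sum_t(\delta_t+\rho_t)-\frac{\bar w}{\bar u}\le\int\frac{bv_0}{v_0-b}\,d\mu_B-\frac{\bar w}{\bar u}+\frac1K+o_p(1).$$

By the second equation in (2), the constant on the right tends to zero as $v_0\uparrow\bar v$ and $K\to\infty$. Since $\|A_0\|$ is bounded, the lemma follows. ∎

### A.4 The resolvent

Let $Z$ be $W$ without its first $k$ rows and first $k$ columns, and put

$$H=\begin{pmatrix}0&Z\\Z'&0\end{pmatrix},\qquad G(z)=(zI-H)^{-1},\qquad\bar z=\sqrt{\bar w}.$$

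An inverse that does not exist is replaced by zero. By Lemma 3, $\|H\|\le\bar z+o_p(1)$. We label the two groups of coordinates of $H$ by the units $i>k$ and the dates $t>k$. Their weights still satisfy Assumption 3. Define

$$x_n(z)=\frac1T\sum_{i>k}a_i^2G_{ii}(z),\qquad y_n(z)=\frac1T\sum_{t>k}b_t^2G_{tt}(z).$$

**Lemma 4:** *For each $z>\bar z$, $\ x_n(z)\overset p\to z/v_+(z^2)$ and $y_n(z)\overset p\to z/u_+(z^2)$.*

**Proof:** With $\eta=(z-\bar z)/2$, whp $\eta I\le zI-H\le2zI$. Let $G^{(i)}$ be the inverse of $zI-H$ with the row and column of unit $i$ removed, padded with zeros. It is independent of the $i$-th row of $\varepsilon$. Whp, $G$ and all the $G^{(i)}$ have norm at most $1/\eta$, and $G-G^{(i)}$ has rank one by block inversion. Schur's formula and (5) now give, uniformly in $i$,

$$\frac1{G_{ii}}=z-\frac{a_i^2}T\sum_{s,t>k}b_sb_tG^{(i)}_{st}\varepsilon_{is}\varepsilon_{it}=z-a_i^2y_n+o_p(1).$$

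In the same way, $1/G_{tt}=z-b_t^2x_n+o_p(1)$ uniformly in $t$.

The left sides lie in $[\eta,2z]$ whp. Hence $(u_n,v_n)=(z/y_n,z/x_n)$ lies whp in a fixed compact subset of $(a^*,\infty)\times(b^*,\infty)$. Taking reciprocals and summing, we obtain

$$x_n=c\int\frac{a\,d\mu_A}{z-ay_n}+o_p(1),\qquad y_n=\int\frac{b\,d\mu_B}{z-bx_n}+o_p(1).$$

That is, $(u_n,v_n)$ solves (2) with $w=z^2$ up to $o_p(1)$. By compactness, its distance from the set of the two exact solutions is $o_p(1)$.

To exclude the smaller solution, fix $z_0\in(\bar z,z)$. The function $u_n(z)$ is increasing for $z>\|H\|$, so whp

$$u_n(z)\ge u_n(z_0)\ge u_-(z_0^2)-o_p(1).$$

But $u_-(z_0^2)>u_-(z^2)$ by Lemma 1. ∎

### A.5 Proof of Theorem 1

**Reduction to a $2k\times2k$ matrix.** In the bases $(\mathcal L_i)$ and $(\mathcal F_t)$, the matrix $X/\sqrt T$ becomes

$$Y=\begin{pmatrix}(L'L)^{1/2}(F'F/T)^{1/2}&0\\0&0\end{pmatrix}+W.$$

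If $s_1\ge s_2\ge\dots$ are its singular values, then $\hat L'\hat L=\operatorname{diag}(s_1^2,\dots,s_k^2)$. The first $k$ coordinates of its $i$-th left and right singular vectors form the $i$-th columns of $P$ and of $\tilde Q=\mathcal F'\hat F/\sqrt T$, respectively. By Assumption 1 ii), both $Q$ and $F'\hat F/T$ equal $\tilde Q+o_p(1)$. So it suffices to study $\tilde Q$, and the sign convention gives $\tilde Q_{ii}\ge-o_p(1)$.

Reorder the coordinates of $\left(\begin{smallmatrix}0&Y\\Y'&0\end{smallmatrix}\right)$ so that the first $k$ units and the first $k$ dates come first. The result is

$$\mathcal H=\begin{pmatrix}\Theta&C'\\C&H\end{pmatrix},\qquad\text{where}\quad\Theta\overset p\to\begin{pmatrix}0&D^{1/2}\\D^{1/2}&0\end{pmatrix}.$$

For $j\le k$, column $j$ of $C$ has entries $b_t\varepsilon_{jt}/\sqrt T$ at the dates, and column $k+j$ has entries $a_i\varepsilon_{ij}/\sqrt T$ at the units. All other entries of $C$ are zero. These $2k$ columns are independent of each other and of $H$.

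Fix $z>\bar z$. By (5), the first $k$ diagonal entries of $C'GC$ equal $y_n+o_p(1)$, and the last $k$ equal $x_n+o_p(1)$. Given $H$, the off-diagonal entries have second moments $O(T^{-2}\operatorname{tr}G^2)=o_p(1)$. Write $u=u_+(z^2)$ and $v=v_+(z^2)$. By Lemma 4, the Schur complement of $zI-H$ in $zI-\mathcal H$ satisfies

$$N_n(z):=zI-\Theta-C'G(z)C\ \overset p\to\ N(z):=\begin{pmatrix}\alpha I_k&-D^{1/2}\\-D^{1/2}&\beta I_k\end{pmatrix},$$

where $\alpha=z(1-1/u)$ and $\beta=z(1-1/v)$. Note that $\alpha\beta=\psi(z^2)$. With a dot denoting $d/dz$,

$$\dot N_n=I+C'G^2C,\qquad\dot\alpha=1+\frac{2U-1}u,\qquad\dot\beta=1+\frac{2V-1}v. \tag{8}$$

Every quadratic form in $G(z)$ is convex for $z>\|H\|$. By (C) and polarization, $N_n\overset p\to N$ and $\dot N_n\overset p\to\dot N$ uniformly on compact subsets of $(\bar z,\infty)$. Likewise, $-\dot x_n\overset p\to(2V-1)/v$.

**Singular values.** For $z>\|H\|$, the matrix $zI-\mathcal H$ is congruent to $\operatorname{diag}(N_n(z),\,zI-H)$. So the number of singular values of $Y$ above $z$ equals the number of negative eigenvalues of $N_n(z)$. The limit $N(z)$ splits into $2\times2$ blocks with positive diagonals and determinants $\psi(z^2)-d_j$. When none of these vanishes, the number is therefore whp $\#\{j:d_j>\psi(z^2)\}$. Consequently,

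$$s_i\overset p\to z_i:=\sqrt{w_i}\quad\text{for }i\le q,\qquad s_i\le\bar z+o_p(1)\quad\text{for }i>q.$$

For the lower bound, interlacing gives $s_k\ge\lambda_k(H)$, the $k$-th largest eigenvalue of $H$. Fix $\eta>0$ and $z>\bar z$. On the event $\lambda_k(H)\le\bar z-\eta$ we have $\operatorname{tr}G^2\le k\|G\|^2+(n+T)/\eta^2$, and hence

$$-\dot x_n(z)=\frac1T\sum_{i>k}a_i^2(G^2)_{ii}\le\frac{a^*(1+c)}{\eta^2}+o_p(1).$$

By Lemma 1, the limit $(2V-1)/v$ of the left side exceeds $a^*(1+c)/\eta^2$ if $z$ is close enough to $\bar z$. So the probability of the event tends to zero, which proves iii). Since $\|W\|\ge\lambda_k(H)$, this argument and Lemma 3 also give $\|W\|^2\overset p\to\bar w$.

**Factors above the threshold.** For any $i\le k$, stack the $i$-th left and right singular vectors of $Y$ and reorder as above. This gives an eigenvector $(\xi,\zeta)$ of $\mathcal H$ with

$$\xi=\begin{pmatrix}P_{\cdot i}\\\tilde Q_{\cdot i}\end{pmatrix},\qquad C\xi=(s_iI-H)\zeta,\qquad\|\xi\|^2+\|\zeta\|^2=2. \tag{9}$$

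Let $i\le q$. Whp $\zeta=G(s_i)C\xi$, so that $N_n(s_i)\xi=0$ and $\xi'\dot N_n(s_i)\xi=2$. Therefore

$$N(z_i)\xi\overset p\to0,\qquad\xi'\dot N(z_i)\xi\overset p\to2.$$

Evaluate all functions at $z=z_i$, and let $e_i$ be the $i$-th coordinate vector of $\mathbb R^k$. Since the $d_j$ are distinct, the kernel of $N(z_i)$ is spanned by $(\alpha^{-1/2}e_i,\ \beta^{-1/2}e_i)$. Together with the sign convention, this yields

$$\xi\overset p\to\left[\frac12\left(\frac{\dot\alpha}\alpha+\frac{\dot\beta}\beta\right)\right]^{-1/2}\begin{pmatrix}\alpha^{-1/2}e_i\\\beta^{-1/2}e_i\end{pmatrix}.$$

So the off-diagonal entries of the $i$-th columns of $P$ and $Q$ vanish in the limit, and the diagonal entries have positive limits. By (8) and the identity $V-1=r_uU$, which follows from (3),

$$Q_{ii}^{-2}\overset p\to\left(1-\frac1v\right)\left(1+\frac U{u-1}+\frac V{v-1}\right)=1+\frac Uv\left(r_u+\frac{v-1}{u-1}\right).$$

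Symmetrically,

$$P_{ii}^{-2}\overset p\to1+\frac Vu\left(r_v+\frac{u-1}{v-1}\right).$$

Both limits exceed one. Substituting (3) gives the formulas in i) and ii).

**Factors at or below the threshold.** Let $q<i\le k$ and fix $z>\bar z$. We know that $s_i\overset p\to\bar z$ and $\|H\|\le\bar z+o_p(1)$. So whp every eigenvalue $\lambda$ of $H$ satisfies $|s_i-\lambda|\le z-\lambda$. By (9),

$$\|G(z)C\xi\|=\|(zI-H)^{-1}(s_iI-H)\zeta\|\le\|\zeta\|.$$

Thus $\xi'\dot N_n(z)\xi\le2$ whp, and hence

$$\min\{\dot\alpha(z),\dot\beta(z)\}\,\|\xi\|^2\le2+o_p(1).$$

By (8) and Lemma 1, the minimum tends to infinity as $z\downarrow\bar z$. Therefore $\xi\overset p\to0$, so the entire $i$-th columns of $P$ and $Q$ vanish in the limit. This completes the proof. ∎
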